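\documentclass{amsart}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\N}{{\mathbb{N}}}

\begin{document}

\begin{abstract}
This note shows that compactness of the input set cannot be removed from the smooth converse Lyapunov theorems for incremental stability, whichever metric the Lyapunov function uses. The examples have unconstrained additive inputs and are incrementally input-to-state stable in the Euclidean metric. A cubic system in the plane has no differentiable incremental Lyapunov function. For every modulus of continuity, some real-analytic single-input system in the plane has none with that modulus, and its Jacobian can be made to grow as slowly as desired. A smooth system in $\R^4$ has none of locally bounded variation or in a Sobolev space of positive order. Growth of the Jacobian is necessary: a system that is incrementally stable in the Euclidean metric and globally Lipschitz in the state, uniformly in the input, has a smooth incremental Lyapunov function for any input set.
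\end{abstract}

\title[Unbounded inputs and nonsmooth incremental Lyapunov functions]{Incrementally stable systems with unbounded inputs and no smooth incremental Lyapunov function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Control Systems and Regularity of Incremental Lyapunov Functions}

\subsection{Notation}
We write $\N$ for the positive integers, $\R^+=(0,\infty)$ and $\R_0^+=[0,\infty)$. For $x\in\R^n$, $\Vert x\Vert$ is the Euclidean norm and $|x|=\max_i|x_i|$ is the maximum norm. The standard basis vectors are $e_1,\dots,e_n$. For a square matrix $A$, $\Vert A\Vert$ is the norm induced by the Euclidean norm, and
\[
\mu(A)=\max_i\Big(A_{ii}+\sum_{j\neq i}|A_{ij}|\Big).
\]
The essential supremum of the norm of a signal $\upsilon$ is $\Vert\upsilon\Vert_\infty$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Smooth means $C^\infty$. The diagonal of $\R^n\times\R^n$ is $\Delta$. We fix a smooth nonincreasing function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

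\subsection{Control Systems}
We work in the setting of \cite{ZM11,ZWM13}.

\begin{definition}\label{def:sys}
A control system $\Sigma=(\R^n,\mathsf U,\mathcal U,f)$ consists of a set $\mathsf U\subseteq\R^m$, the set $\mathcal U$ of measurable, locally essentially bounded signals with values in $\mathsf U$, and a continuous map $f:\R^n\times\mathsf U\to\R^n$ that is Lipschitz in $x$ on each compact set, with a constant independent of $u\in\mathsf U$. We call $\Sigma$ additive if $\mathsf U=\R^m$ and $f(x,u)=g(x)+Bu$ for a $C^1$ vector field $g$ and a constant matrix $B$.
\end{definition}

The solution of $\dot\xi=f(\xi,\upsilon)$ with $\xi(0)=x$ is denoted by $\xi_{x\upsilon}$, and by $\xi_{xu}$ when the input has the constant value $u$. The system is forward complete if all solutions exist for all $t\geq0$. Note that the uniformity in $u$ required by Definition \ref{def:sys} is automatic for additive systems.

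\subsection{Stability notions}

\begin{definition}[\cite{ZT11}]
A forward complete control system is $\delta_\exists$-ISS if, for some metric $\mathbf d$ on $\R^n$, some $\beta\in\mathcal{KL}$ and some $\gamma\in\mathcal K_\infty$,
\[
\mathbf d\left(\xi_{x\upsilon}(t),\xi_{x'\upsilon'}(t)\right)\leq\beta\left(\mathbf d(x,x'),t\right)+\gamma\left(\Vert\upsilon-\upsilon'\Vert_\infty\right)
\]
for all $t\geq0$, $x,x'\in\R^n$ and $\upsilon,\upsilon'\in\mathcal U$. It is $\delta_\exists$-GAS if such an estimate holds whenever $\upsilon=\upsilon'$.
\end{definition}

With the Euclidean metric these are the notions $\delta$-ISS and $\delta$-GAS of Angeli \cite{Ang02}. All examples below are $\delta$-ISS, which is the strongest of the four properties.

\subsection{Incremental Lyapunov functions}

\begin{definition}[\cite{ZM11}]\label{def:lyap}
A smooth function $V:\R^n\times\R^n\to\R_0^+$ is a $\delta_\exists$-GAS Lyapunov function for $\Sigma$ if there are a metric $\mathbf d$, functions $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ and $\kappa\in\R^+$ such that, for all $x,x'\in\R^n$ and $u\in\mathsf U$,
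\begin{itemize}
\item[(i)] $\underline\alpha(\mathbf d(x,x'))\leq V(x,x')\leq\overline\alpha(\mathbf d(x,x'))$;
\item[(ii)] $\frac{\partial V}{\partial x}f(x,u)+\frac{\partial V}{\partial x'}f(x',u)\leq-\kappa V(x,x')$.
\end{itemize}
It is a $\delta_\exists$-ISS Lyapunov function if, in addition, (ii) remains true with $f(x',u')$ in place of $f(x',u)$ after a $\mathcal K_\infty$ function of $\Vert u-u'\Vert$ is added to the right-hand side.
\end{definition}

Zamani and Majumdar \cite{ZM11} showed that $\delta_\exists$-GAS in a continuous metric implies the existence of a $\delta_\exists$-GAS Lyapunov function when $\mathsf U$ is compact. They give a companion statement for $\delta_\exists$-ISS when $\mathsf U$ is also convex; see also \cite{ZWM13}. Without compactness, and for the Euclidean metric, Angeli \cite{Ang02} had obtained a Lyapunov function that is only continuous. The question studied here is how much regularity survives when $\mathsf U$ is unbounded. The negative answers will apply to the following large class of functions.

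\begin{definition}\label{def:weak}
A weak incremental Lyapunov function for a forward complete system $\Sigma$ is a continuous function $V:\R^n\times\R^n\to\R_0^+$ that vanishes exactly on $\Delta$ and satisfies $V(\xi_{xu}(t),\xi_{x'u}(t))\leq V(x,x')$ for all $t\geq0$, $x,x'\in\R^n$ and $u\in\mathsf U$.
\end{definition}

No metric and no rate of decrease appear in Definition \ref{def:weak}. It covers both kinds of functions in Definition \ref{def:lyap}, for every metric, as well as the continuous functions of \cite{Ang02}.

Several obstructions to regularity are known for non-incremental problems. Lin, Sontag and Wang \cite{LSW96} observed that their smooth converse theorem can fail for a noncompact parameter set. There the parameter multiplies a state-dependent vector field, and the Lyapunov function is forced to be constant along that field. Rosier and Sontag \cite{RS00} separated continuous, Lipschitz and differentiable storage functions for a prescribed $L^2$ gain. Linear switched systems that are only marginally stable may lack a $C^1$ nonstrict Lyapunov function \cite[Section 2]{MCS22}. Asymptotically stable polynomial vector fields may lack a polynomial Lyapunov function \cite{AKP11,LF26}, although they have smooth ones. We are not aware of an earlier result showing that the continuity in Angeli's theorem is optimal. Theorems \ref{thm:cubic}, \ref{thm:modulus} and \ref{thm:sobolev} show this with systems that satisfy every hypothesis of \cite{ZM11} except boundedness of $\mathsf U$. Theorem \ref{thm:positive} shows that the growth condition in Theorem \ref{thm:modulus} is sharp.

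\subsection{An obstruction to differentiability}
Three lemmas are needed. The first is the standard estimate of contraction theory (see, e.g., \cite{Son10}).

\begin{lemma}\label{lem:contr}
Let $\Omega\subseteq\R^n$ be convex, and let $H(t,y)$ and $\frac{\partial H}{\partial y}(t,y)$ be continuous, with $\mu\big(\frac{\partial H}{\partial y}\big)\leq-c<0$ for $y\in\Omega$. If two locally absolutely continuous curves $y,y'$ in $\Omega$ satisfy $|\dot y-\dot y'-H(t,y)+H(t,y')|\leq\delta$ almost everywhere, then
\[
|y(t)-y'(t)|\leq e^{-c(t-t_0)}|y(t_0)-y'(t_0)|+\delta/c\qquad(t\geq t_0).
\]
\end{lemma}

\begin{proof}
We have $H(t,y)-H(t,y')=A(t)(y-y')$, where $A(t)$ is an average of Jacobians, so $\mu(A(t))\leq-c$. Differentiating a component of $y-y'$ of largest modulus gives $\frac{d}{dt}|y-y'|\leq-c|y-y'|+\delta$ almost everywhere.
\end{proof}

An unbounded input can carry a pair of states arbitrarily far away in arbitrarily little time. Hence the behaviour of $g$ at infinity constrains $V$ on bounded sets. The next lemma makes this precise; its first assertion is the invariance argument of \cite{LSW96}.

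Let $X$ be a continuous vector field on an open set $\Omega\subseteq\R^n$, with unique forward integral curves. We call $X$ a \emph{limit field} of the additive system $\dot x=g(x)+Bu$ if there are $y_k\in\operatorname{im}B$, $u_k\in\R^m$ and $\lambda_k\in\R^+$ such that
\[
X_k(x):=\frac{g(x+y_k)+Bu_k}{\lambda_k}\longrightarrow X(x)\quad\text{uniformly on compact subsets of }\Omega.
\]

\begin{lemma}\label{lem:limit}
Let $V$ be a weak incremental Lyapunov function for a forward complete additive system. Then $V(x+y,x'+y)=V(x,x')$ for all $y\in\operatorname{im}B$, and $V$ is nonincreasing along every pair of integral curves of every limit field.
\end{lemma}

\begin{proof}
The integral curve of $X_k$ starting at $x$ is $\xi^k_x(t)=\xi_{x+y_k,u_k}(t/\lambda_k)-y_k$. By the Arzel\`a--Ascoli theorem and uniqueness, it converges to the integral curve of $X$ on each compact time interval on which the latter exists. Moreover,
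\begin{equation}\label{eq:shift}
V\big(\xi^k_x(t)+y_k,\xi^k_{x'}(t)+y_k\big)\leq V(x+y_k,x'+y_k).
\end{equation}
Taking $y_k=0$, $u_k=ku$ and $\lambda_k=k$ yields $V(x+Bu,x'+Bu)\leq V(x,x')$ for all $u$, and replacing $u$ by $-u$ yields equality. We may therefore delete $y_k$ from \eqref{eq:shift} in general, and let $k\to\infty$.
\end{proof}

The third lemma shows that two linear limit fields determine $V$ up to a function of one variable. It rests on the familiar fact that a nonincreasing function is constant along a closed orbit of a switched system; compare the proof of Theorem 4.2 in \cite{MCS22}.

\begin{lemma}\label{lem:square}
Let $I$ be $\R$ or $\R^+$, and let $\Omega=\R\times I$ have coordinates $(s,q)$. Let $V:\Omega\times\Omega\to\R$ be continuous and invariant under simultaneous translations of $s$ and $s'$. Suppose that $V$ is nonincreasing along pairs of integral curves in $\Omega$ of each of the fields
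\begin{equation}\label{eq:fields}
Y_1(s,q)=(-s-q,\,0),\qquad Y_2(s,q)=(0,\,s-q).
\end{equation}
Then $V(x,x')=\Phi(|x-x'|)$ for $x\neq x'$, with $\Phi:\R^+\to\R$ continuous.
\end{lemma}

\begin{proof}
Write $V=W(\sigma,q,q')$ with $\sigma=s-s'$, and let $D_\sigma$ be the line $\{q-q'=\sigma\}$ in $\R^2$. Under $Y_1$, $(q,q')$ is fixed and $\sigma$ tends monotonically to $q'-q$. Under $Y_2$, $\sigma$ is fixed and $(q,q')$ tends along a straight line to $(s,s')$. By translation invariance, $(s,s')$ may be any point of $D_\sigma$. Thus:
\begin{itemize}
\item[(a)] $W(\cdot,q,q')$ does not increase as $\sigma$ moves towards $q'-q$;
\item[(b)] $W(\sigma,\cdot,\cdot)$ does not increase as $(q,q')$ moves within $I^2$ straight towards any point of $D_\sigma$.
\end{itemize}
By (b) and continuity, $W(\sigma,\cdot,\cdot)$ attains its minimum $\Psi(\sigma)$ at every point of $D_\sigma\cap I^2$. For such a point, (a) gives
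\[
\Psi(\sigma)=W(\sigma,q,q')\geq W(-\sigma,q,q')\geq\Psi(-\sigma).
\]
As $\sigma$ is arbitrary, these are equalities. Put $\Phi(r)=\Psi(r)$ for $r>0$. We have shown that $W=\Phi(r)$ whenever $|\sigma|=|q-q'|=r$.

If $|\sigma|<|q-q'|=r$, then $\sigma$ lies between $q-q'$ and $q'-q$, and (a) gives $W=\Phi(r)$. If $|q-q'|<|\sigma|=r$, then $W\geq\Psi(\sigma)=\Phi(r)$. For the opposite inequality, take any point of $D_{-\sigma}\cap I^2$. The ray from this point through $(q,q')$ meets $D_\sigma$ beyond $(q,q')$, so (b) gives $W\leq\Phi(r)$.
\end{proof}

The first example is explicit.

\begin{theorem}\label{thm:cubic}
The control system
\begin{equation}\label{eq:cubic}
\begin{aligned}
\dot x_1&=-x_1-(x_1+x_2)^3+u_1,\\
\dot x_2&=-x_2+(x_1-x_2)^3+u_2,
\end{aligned}
\qquad\mathsf U=\R^2,
\end{equation}
is $\delta$-ISS, with
\begin{equation}\label{eq:cubicISS}
|\xi_{x\upsilon}(t)-\xi_{x'\upsilon'}(t)|\leq e^{-t}|x-x'|+\Vert\upsilon-\upsilon'\Vert_\infty.
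\end{equation}
Each of its weak incremental Lyapunov functions is a function of $|x-x'|$, and none is differentiable at all points outside $\Delta$. In particular, it has no $\delta_\exists$-GAS or $\delta_\exists$-ISS Lyapunov function for any metric.
\end{theorem}

\begin{proof}
Let $g$ be the drift of \eqref{eq:cubic}. Then $g(0)=0$ and $\mu(Dg)=-1$, so Lemma \ref{lem:contr} gives forward completeness and \eqref{eq:cubicISS}.

Take $u_k=-g(y_k)$ and $\lambda_k=3k^2$. The choices $y_k=(k/2,k/2)$ and $y_k=(k/2,-k/2)$ produce the limit fields $Y_1$ and $Y_2$, respectively. By Lemmas \ref{lem:limit} and \ref{lem:square}, every weak incremental Lyapunov function has the form $V(x,x')=\Phi(|x-x'|)$.

Suppose that $V(\cdot,0)$ is differentiable at $(r,r)$ for every $r>0$. Its value does not change when one coordinate of $(r,r)$ is decreased slightly, so both partial derivatives vanish there. Hence $\Phi(r)=V((r,r),0)$ has zero derivative on $\R^+$. Since $\Phi(0^+)=0$, we get $\Phi\equiv0$, which contradicts Definition \ref{def:weak}.
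\end{proof}

\subsection{Obstructions to a modulus of continuity}
System \eqref{eq:cubic} still has the Lipschitz Lyapunov function $|x-x'|$. To exclude Lipschitz and H\"older functions, we realize the fields \eqref{eq:fields} on a half-plane, in a coordinate $q=w(p)$ that is singular on the boundary. The vector field itself has to be smooth across the boundary, and incremental stability has to survive the crossing. The coordinate is supplied by the following lemma.

\begin{lemma}\label{lem:weight}
For every $\omega\in\mathcal K$ there is a smooth function $\ell:\R^+\to(0,1]$ with
\begin{equation}\label{eq:ell}
\ell'\geq0,\qquad\ell+\ell'\geq1,\qquad\ell=1\text{ on }[1,\infty),
\end{equation}
such that $w(p)=\int_0^p dr/\ell(r)$ satisfies $p\leq w(p)\leq p+2$ and $\omega(p)/w(p)\to0$ as $p\downarrow0$.
\end{lemma}

\begin{proof}
Choose $p_j\downarrow0$ with $p_1\leq1/2$ and $\omega(p_j)\leq4^{-j}$, and let
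\[
v(p)=1+\sum_{j\in\N}2^{-j}p_j^{-1}\chi(p/p_j),\qquad\ell(p)=1-e^{-p}\Big(1-\frac1{v(p)}\Big).
\]
The function $v$ is smooth and nonincreasing on $\R^+$, equals $1$ on $[1,\infty)$, and satisfies $\int_0^pv\leq p+2$. Therefore $1/v\leq\ell\leq1$ and $\ell'=1-\ell+e^{-p}(1/v)'\geq1-\ell$. This gives \eqref{eq:ell} and $p\leq w(p)\leq p+2$.

For $p\leq1$ we have $pv(p)\leq\int_0^pv\leq3$, so $\ell\leq p+1/v\leq4/v$. If $p_{j+1}\leq p\leq p_j$, it follows that $w(p)\geq\frac14\int_0^pv\geq2^{-j-3}$, whereas $\omega(p)\leq4^{-j}$.
\end{proof}

The next two theorems share some building blocks. For $k\in\N$, fix a smooth function $a_k:\R\to[0,k]$, supported in a compact interval $J_k$, such that
\[
a_k=k\ \text{ on }[-k,k],\qquad|a_k'|\leq\frac1{8(k+1)},
\]
and let $A_k(s)=\int_{-\infty}^sa_k$. The symbols $b_k,c_k$ denote numbers for which all the intervals $b_k+J_k$ and $c_k+J_k$, $k\in\N$, are pairwise disjoint, the two with index $k$ being contained in $[k,\infty)$.

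\begin{theorem}\label{thm:modulus}
Let $\omega\in\mathcal K$, and let $L:\R_0^+\to\R_0^+$ be nondecreasing and unbounded. There is a real-analytic vector field $g$ on $\R^2$, with $\Vert Dg(x)\Vert\leq2+L(\Vert x\Vert)$ for all $x$, for which the system
\[
\dot x=g(x)+e_1u,\qquad\mathsf U=\R,
\]
has the following properties:
\begin{itemize}
\item[(1)] it is $\delta$-ISS;
\item[(2)] for each weak incremental Lyapunov function $V$ there is $\zeta\notin\Delta$ with
\[
\limsup_{\eta\to0}\frac{|V(\zeta+\eta)-V(\zeta)|}{\omega(\Vert\eta\Vert)}=\infty.
\]
\end{itemize}
Both properties persist under every $C^1$ perturbation of $g$ whose components and first partial derivatives are bounded by $1/16$.
\end{theorem}

\begin{proof}
Write $x=(s,p)$. Take $\ell$ and $w$ from Lemma \ref{lem:weight}, extend $w$ by $w(p)=p$ for $p\leq0$, and let $h(s,p)=(s,w(p))$. We write $q=w(p)$. The derivative $w'$ equals $1$ on $(-\infty,0)$, and is nonincreasing and at least $1$ on $\R^+$. Hence
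\begin{equation}\label{eq:hbounds}
|x-\bar x|\leq|h(x)-h(\bar x)|\leq w(|x-\bar x|)\qquad(x,\bar x\in\R^2).
\end{equation}

\emph{Step 1: the vector field.} For $p>0$ let
\begin{align*}
w_k(p)&=\int_0^p\frac{(1-\chi(kr))\,\chi(r/k)}{\ell(r)}\,dr,\\
\Gamma_k(s,p)&=k\chi(kp)+(1-\chi(kp))\,\ell(p)\,\theta_k(s-w(p)),
\end{align*}
where $\theta_k(y)=k\tanh(y/k)$. For $p\leq0$ let $w_k=0$ and $\Gamma_k=k$. These functions are smooth, have bounded first derivatives, and satisfy
\[
0\leq w_k\leq2k+2,\qquad0\leq\ell w_k'\leq1\ \text{ on }\R^+,\qquad|\Gamma_k|\leq k.
\]
Uniformly on compact subsets of $\{p>0\}$,
\begin{equation}\label{eq:conv}
w_k(p)\to w(p),\qquad\Gamma_k(s,p)\to\ell(p)(s-w(p)).
\end{equation}
Define $g^0=(F^0,G^0)$ by the locally finite sums
\begin{align*}
F^0(s,p)&=-s-\sum_k\big(A_k(s-b_k)+a_k(s-b_k)w_k(p)\big),\\
G^0(s,p)&=2-p+\sum_ka_k(s-c_k)\,\Gamma_k(s-c_k,p).
\end{align*}
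At each point, at most one summand has nonzero derivative. For a summand of index $k$ that derivative is bounded by a constant $C_k$ independent of $b_k$ and $c_k$. Choose $b_k,c_k$ so large that $L\geq C_k$ on $b_k+J_k$ and $c_k+J_k$. Then $\Vert Dg^0(x)\Vert\leq1+L(\Vert x\Vert)$.

We shall prove (1) and (2) for every $C^1$ field $g=(F,G)$ such that the components of $g-g^0$ and their first partial derivatives are bounded by $1/8$. This suffices. Indeed, by Whitney's theorem \cite{Whi34}, a $C^1$ function on $\R^n$ can be approximated uniformly on $\R^n$, together with its first derivatives, by real-analytic functions. We take an approximation of $g^0$ within $1/16$.

\emph{Step 2: differential inequalities.} Subscripts $s,p$ denote partial derivatives. Let $\Lambda[G]=\ell G_p-\ell'G+|G_s|$ on $\{p>0\}$. We claim that
\begin{gather}
F_s+\ell|F_p|\leq-\tfrac12,\qquad\Lambda[G]\leq-\tfrac12\qquad\text{for }p>0,\label{eq:upper}\\
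F_s+|F_p|\leq-\tfrac12,\qquad G_p+|G_s|\leq-\tfrac12,\qquad G\geq1\qquad\text{for }p\leq0,\label{eq:lower}\\
G(s,p)-G(\bar s,\bar p)\leq|s-\bar s|\qquad\text{for }\bar p\leq0\leq p.\label{eq:cross}
\end{gather}

For $s\in b_k+J_k$ and $p>0$ we have $F^0_s=-1-a_k-a_k'w_k$ and $\ell|F^0_p|\leq a_k$, so $F^0_s+\ell|F^0_p|\leq-3/4$. At all remaining points $F^0_s\leq-1$ and $F^0_p=0$. The perturbation adds at most $1/4$, which proves both inequalities for $F$.

The operator $\Lambda$ is subadditive. By \eqref{eq:ell}, $\Lambda[2-p]=-\ell-\ell'(2-p)\leq-(\ell+\ell')$. A direct computation gives
\[
\Lambda[\Gamma_k]=k\ell\,\chi'(kp)\big(k-\ell\,\theta_k(s-w(p))\big)-k\ell'\chi(kp)\leq0.
\]
Hence $\Lambda[a_k\Gamma_k]\leq a_k\Lambda[\Gamma_k]+|a_k'\Gamma_k|\leq1/8$. The perturbation contributes at most $(\ell+\ell'+1)/8$. Since $\ell+\ell'\geq1$, the total is at most $-5/8$.

For $p\leq0$ we have $G^0=2-p+\sum_kka_k(s-c_k)$. Thus $G_p\leq-7/8$, $|G_s|\leq1/4$ and $G\geq1$, which completes \eqref{eq:lower}. For $p\geq0$, the bound $\Gamma_k\leq k$ gives $G(s,p)-G(s,0)\leq-p+p/8\leq0$. Together with $G(\bar s,\bar p)\geq G(\bar s,0)$ and $|G_s(\cdot,0)|\leq1/4$, this proves \eqref{eq:cross}.

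By \eqref{eq:lower}, $\mu(Dg)\leq-1/2$ on $\{p\leq0\}$. On $\{p>0\}$ the drift in the coordinates $(s,q)$ is $(F,G/\ell)$, and $\partial_q=\ell\partial_p$. The two row expressions in the definition of $\mu$ are then $F_s+\ell|F_p|$ and $\Lambda[G]/\ell$. So $\mu\leq-1/2$ holds there as well, in the coordinates $(s,q)$.

\emph{Step 3: proof of (1).} Since $F_s<0$ and $|F(0,p)|\leq1/8$, the component $s$ of a solution is bounded on bounded time intervals. For bounded $s$, the function $G+p$ is bounded. Hence the system is forward complete.

Consider two solutions $x=(s,p)$ and $\bar x=(\bar s,\bar p)$ whose inputs differ by at most $\delta$, and let $r_0=|x(0)-\bar x(0)|$. Because $G\geq1$ for $p\leq0$, each solution reaches $\{p\geq0\}$ and remains in $\{p>0\}$ afterwards. Let $t_1\leq t_2$ be the first times at which $p\geq0$ and $\bar p\geq0$, respectively, after relabelling the solutions if necessary. Lemma \ref{lem:contr} gives
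\begin{equation}\label{eq:phaseA}
|x(t)-\bar x(t)|\leq e^{-t/2}r_0+2\delta\qquad(0\leq t\leq t_1).
\end{equation}
Put $r=e^{-t_1/2}r_0+2\delta$ and $d(t)=|h(x(t))-h(\bar x(t))|$. We claim that $t_2-t_1\leq r$ and
\begin{equation}\label{eq:phaseB}
d(t)\leq w\big((3r+r^3)e^r\big)+r^2\qquad(t_1\leq t\leq t_2).
\end{equation}

If $t_1=t_2$, this follows from \eqref{eq:hbounds}. Otherwise $\bar p\leq0\leq p$ on $[t_1,t_2]$, and $t_2-t_1\leq|\bar p(t_1)|\leq r$. Let $\sigma=s-\bar s$ and $y(t)=r+\int_{t_1}^t|\sigma|$. By \eqref{eq:cross} we have $p-\bar p\leq y$, and so $|q-\bar q|\leq w(y)$.

In the coordinates $(s,q)$, the function $F$ is locally Lipschitz and satisfies $F_s+|F_q|<0$ for $q\neq0$. Integrating along the segment from $h(\bar x)$ to $h(x)$, we find $\sigma\,(F(x)-F(\bar x))\leq0$ whenever $|\sigma|>|q-\bar q|$. If $q=\bar q=0$, the same conclusion follows from $F_s<0$. Thus $\frac d{dt}|\sigma|\leq\delta\leq r$ at almost all times at which $|\sigma|>w(y)$. Since $w(y)$ is nondecreasing and $|\sigma(t_1)|\leq w(y(t_1))$, we obtain
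\[
\dot y=|\sigma|\leq w(y)+r^2\leq y+2+r^2\qquad\text{on }[t_1,t_2].
\]
Gronwall's inequality gives $y\leq(3r+r^3)e^r$, and \eqref{eq:phaseB} follows.

After $t_2$, Lemma \ref{lem:contr} applies in the coordinates $(s,q)$, and by continuity it gives $d(t)\leq e^{-(t-t_2)/2}d(t_2)+2\delta$ for $t\geq t_2$. Define $\alpha\in\mathcal K_\infty$ by $\alpha(r)=e^{r/2}\big(w((3r+r^3)e^r)+r^2\big)$. Using \eqref{eq:hbounds}, \eqref{eq:phaseB} and $t_2-t_1\leq r$, we get
\[
|x(t)-\bar x(t)|\leq e^{-(t-t_1)/2}\alpha(r)+2\delta\qquad(t\geq t_1).
\]
Now $\alpha(r)\leq\alpha(2e^{-t_1/2}r_0)+\alpha(4\delta)$. Distinguishing the cases $t_1\leq t/2$ and $t_1>t/2$, we conclude that
\[
|x(t)-\bar x(t)|\leq e^{-t/4}\alpha(2r_0)+\alpha(2e^{-t/4}r_0)+\alpha(4\delta)+2\delta.
\]
By \eqref{eq:phaseA} this also holds for $t\leq t_1$. All norms on $\R^2$ are equivalent, so the system is $\delta$-ISS.

\emph{Step 4: proof of (2).} There are constants $u_k,\tilde u_k$ such that, for $|s|\leq k$,
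\begin{align*}
g^0(s+b_k,p)+e_1u_k&=\big(-s-k(s+w_k(p)),\ 2-p\big),\\
g^0(s+c_k,p)+e_1\tilde u_k&=\big(-s,\ 2-p+k\Gamma_k(s,p)\big).
\end{align*}
Divide by $\lambda_k=k$, and use \eqref{eq:conv} and the boundedness of $g-g^0$. It follows that $(-s-w(p),0)$ and $(0,\ell(p)(s-w(p)))$ are limit fields on $\{p>0\}$. In the coordinates $(s,q)$ they are exactly $Y_1$ and $Y_2$.

Let $V$ be a weak incremental Lyapunov function. By Lemmas \ref{lem:limit} and \ref{lem:square} and continuity,
\[
V(x,\bar x)=\Phi(|h(x)-h(\bar x)|)\qquad(p,\bar p\geq0),
\]
where $\Phi$ is continuous on $\R_0^+$ and vanishes only at $0$. Suppose that (2) fails. Fix $r>0$, and compare the values of $V$ at the points $\big((0,p),(0,w^{-1}(r))\big)$ for $p=0$ and for small $p>0$. This gives
\[
|\Phi(r)-\Phi(r-w(p))|=O(\omega(p))=o(w(p))\qquad(p\downarrow0).
\]
Hence the left derivative of $\Phi$ vanishes at every $r>0$. A continuous function with this property is constant, which is a contradiction.
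\end{proof}

\begin{remark}
The choice $\omega(r)=1/\log(e+1/r)$ gives a single system with no locally H\"older continuous weak incremental Lyapunov function of any exponent. The dimension cannot be lowered within the class of additive systems. Indeed, let $\dot x=g(x)+Bu$ be scalar and $\delta$-GAS, with $B\neq0$. If $g(y)\geq g(y')$ for some $y>y'$, then under the constant input that makes $y'$ an equilibrium the solution from $y$ never falls below $y$, which is impossible. So $g$ is decreasing, and $(x-x')^2$ is a weak incremental Lyapunov function. If $B=0$, the theorem of \cite{ZM11} provides a smooth one.
\end{remark}

The singularity forced in Theorem \ref{thm:modulus} is located on a hypersurface, so one might still hope for piecewise smoothness or for weak derivatives. The next theorem excludes regularity in the mean as well. We say that $V$ has \emph{mean modulus} $\omega$ if, for every compact set $Q$ disjoint from $\Delta$,
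\[
\int_Q|V(\zeta+\eta)-V(\zeta)|\,d\zeta=O(\omega(\Vert\eta\Vert))\qquad(\eta\to0).
\]
Functions of locally bounded variation, and functions in $W^{s,p}_{\mathrm{loc}}$ with $s>0$ and $p\geq1$, all have mean modulus $1/\log(e+1/r)$.

\begin{theorem}\label{thm:sobolev}
For every $\omega\in\mathcal K$ there is a smooth additive $\delta$-ISS system on $\R^4$, with two inputs, none of whose weak incremental Lyapunov functions has mean modulus $\omega$. In particular, there is such a system for which none has locally bounded variation or belongs to $W^{s,p}_{\mathrm{loc}}$ for any $s>0$ and $p\geq1$.
\end{theorem}

\begin{proof}
The state is $(x,z)\in\R^2\times\R^2$. The idea is to centre the fields \eqref{eq:fields} at a point that depends irregularly on $z$, and then to recover that point from $V$ by integration. The symbols $w$ and $w_k$ are redefined in this proof.

\emph{Step 1: the system.} Choose powers of two $N_1<N_2<\cdots$ such that $\eta_j=\pi/N_j$ satisfies $\eta_j\leq4^{-j}$ and $\omega(\eta_j)\leq4^{-j}$. Let $\psi:\R^2\to[0,1]$ be smooth, compactly supported in $\{z_1>0\}$, and equal to $1$ near $z^0=(1,0)$. Put
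\[
\Theta(t)=\sum_{j\in\N}2^{-j}\cos(N_jt),\qquad w(z)=\psi(z)\,\Theta(z_2/z_1).
\]
Take smooth compactly supported functions $w_k$ with $|w_k-w|\leq2^{-k}/k$, so that $|w_k|\leq2$. The system is
\begin{align*}
\dot x_1&=-x_1-\textstyle\sum_kA_k(x_1+x_2-w_k(z)-b_k)+u_1,\\
\dot x_2&=-x_2+\textstyle\sum_kA_k(x_1-x_2-w_k(z)-c_k)+u_2,\\
\dot z&=-z.
\end{align*}
The sums are locally finite, so the system is smooth.

\emph{Step 2: incremental stability.} Let $y=x-w(z)e_1$. The ratio $z_2/z_1$ is constant along solutions, and therefore $\dot y=H(y,z)+u$, where
\begin{align*}
H_1&=-y_1-\textstyle\sum_kA_k\big(y_1+y_2+(w-w_k)(z)-b_k\big)+(z\cdot\nabla\psi-\psi)(z)\,\Theta(z_2/z_1),\\
H_2&=-y_2+\textstyle\sum_kA_k\big(y_1-y_2+(w-w_k)(z)-c_k\big).
\end{align*}
The $A_k$ are nondecreasing, so $\mu(\partial H/\partial y)=-1$. Since $H(0,z)$ is bounded, the system is forward complete. Each $A_k$ is $k$-Lipschitz, and the functions $k(w-w_k)$ are uniformly continuous and bounded by $2^{-k}$. Hence there is $\nu\in\mathcal K_\infty$ with
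\[
|H(y,z)-H(y,z')|+|w(z)-w(z')|\leq\nu(|z-z'|)\qquad\text{for all }y,z,z'.
\]
Consider two solutions at initial distance $r$ in the maximum norm, with inputs differing by at most $\delta$. Apply Lemma \ref{lem:contr} on $[0,t/2]$ and on $[t/2,t]$, and return to the variable $x$. The result is
\[
|x(t)-x'(t)|\leq e^{-t/2}\big(r+2\nu(r)\big)+2\nu(e^{-t/2}r)+2\delta.
\]
Also $|z(t)-z'(t)|\leq e^{-t}r$, so the system is $\delta$-ISS.

\emph{Step 3: a symmetry of $V$.} On a given compact set, and for large $k$, all the numbers $x_1\pm x_2-w_j(z)$, $j\in\N$, lie in $[-k,k]$. After translating $x_1$ by $b_k$ or by $c_k$, all summands but one are therefore constant, and the remaining one is affine in its argument with slope $k$. Cancel the constants with the input and divide by $k$. This yields two limit fields that leave $z$ fixed and act on $y$ as $Y_1$ and $Y_2$.

Let $V$ be a weak incremental Lyapunov function. By Lemma \ref{lem:limit}, $V=P(v,z,z')$ with $v=x-x'$. By Lemma \ref{lem:square}, applied for fixed $(z,z')$, the function $P(\cdot,z,z')$ depends only on $|v-ce_1|$, where
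\[
c=c(z,z')=w(z)-w(z').
\]
In particular, it is invariant under the reflection $v\mapsto2ce_1-v$.

\emph{Step 4: recovering $w$.} Let $2\varepsilon=\min\{P(v,z^0,z^0):1\leq|v|\leq2\}>0$. Choose a compact neighbourhood $M$ of $z^0$ on which $\psi=1$, so small that for $z,z'\in M$
\[
|c|\leq\tfrac12,\qquad P(0,z,z')<\varepsilon,\qquad P(v,z,z')>\varepsilon\ \text{ for }1\leq|v|\leq2.
\]
On $E=[-2,2]^2$ define $T(v,z,z')=\max\{\varepsilon-P(v,z,z'),0\}$. It vanishes for $|v|\geq1$, and the reflection maps $\{|v|\leq1\}$ into $E$. Hence $\int_E(v_1-c)\,T\,dv=0$. Moreover, $\int_ET\,dv$ is bounded away from zero on $M\times M$. For $z,\tilde z,z'\in M$, subtracting two instances of the identity gives
\[
(w(\tilde z)-w(z))\int_ET(v,\tilde z,z')\,dv=\int_E\big(v_1-c(z,z')\big)\big(T(v,\tilde z,z')-T(v,z,z')\big)\,dv.
\]
Consequently, with a constant $C$ independent of these points,
\begin{equation}\label{eq:recover}
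|w(\tilde z)-w(z)|\leq C\int_E|P(v,\tilde z,z')-P(v,z,z')|\,dv.
\end{equation}

Choose $\tau\in(0,1]$ so that $R=[1,1+\tau]\times[0,\tau]$ lies in the interior of $M$, and choose a closed square $R'\subset M$ disjoint from $R$. Suppose that $V$ has mean modulus $\omega$. Integrate \eqref{eq:recover}, with $\tilde z=z+\eta_je_2$, over $z\in R$, $z'\in R'$ and $x'\in[0,1]^2$. The resulting domain of integration is compact and disjoint from $\Delta$, so
\begin{equation}\label{eq:meanupper}
\int_R|w(z+\eta_je_2)-w(z)|\,dz=O(4^{-j}).
\end{equation}

Fix $j_0$ with $t_0:=2\pi/N_{j_0}\leq\tau/2$. Write $\Theta=\Theta_0+\Theta_1$, where $\Theta_1$ collects the terms with $j\geq j_0$. Then $\Theta_0$ is Lipschitz and $\Theta_1$ has period $t_0$. For $j\geq j_0$ and $z_1\in[1,2]$, the Fourier coefficient of frequency $N_j$ gives
\[
\int_0^{t_0}|\Theta_1(t+\eta_j/z_1)-\Theta_1(t)|\,dt\geq|e^{i\pi/z_1}-1|\,2^{-j-1}t_0\geq2^{-j-1}t_0.
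\]
Substituting $t=z_2/z_1$, we see that the integral in \eqref{eq:meanupper} is at least $2^{-j-1}\tau t_0-O(4^{-j})$. This contradicts \eqref{eq:meanupper} for large $j$.
\end{proof}

\subsection{Globally Lipschitz systems}
Theorem \ref{thm:modulus} allows the Jacobian to grow arbitrarily slowly. The last theorem shows that it cannot be bounded. Its proof follows the classical route of \cite{LSW96,TP00}. The one point to observe is that a partition of unity in the variable $\Vert x-x'\Vert$ has derivatives along solutions that are bounded independently of the input.

\begin{theorem}\label{thm:positive}
Let $\Sigma$ be $\delta$-GAS, with an arbitrary input set. Suppose that $\Vert f(x,u)-f(y,u)\Vert\leq Z\Vert x-y\Vert$ for some $Z\in\R^+$ and all $x,y\in\R^n$, $u\in\mathsf U$. Then $\Sigma$ has a smooth $\delta_\exists$-GAS Lyapunov function with respect to the Euclidean metric.
\end{theorem}

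\begin{proof}
Write $\zeta=(x,x')$, $\rho(\zeta)=\Vert x-x'\Vert$ and $\widehat f(\zeta,u)=(f(x,u),f(x',u))$. By \cite[Proposition 7]{Son98}, for the function $\beta\in\mathcal{KL}$ in the $\delta$-GAS estimate there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\alpha_1(\beta(r,t))\leq e^{-3t}\alpha_2(r)$. Replacing $\alpha_1(r)$ by the smaller $\mathcal K_\infty$ function $\int_0^re^{s-r}\alpha_1(s)\,ds$, we may assume that $\alpha_1$ is $C^1$. Let
\begin{equation}\label{eq:W}
W(\zeta)=\sup_{t\geq0,\ \upsilon\in\mathcal U}e^{2t}\alpha_1\big(\Vert\xi_{x\upsilon}(t)-\xi_{x'\upsilon}(t)\Vert\big).
\end{equation}
Then $\alpha_1(\rho)\leq W\leq\alpha_2(\rho)$ and $W(\xi_{x\upsilon}(t),\xi_{x'\upsilon}(t))\leq e^{-2t}W(x,x')$. On a set $\{a\leq\rho\leq b\}$ with $a>0$, only times $t\leq\log(\alpha_2(b)/\alpha_1(a))$ matter in \eqref{eq:W}. By Gronwall's inequality, $W$ is Lipschitz on each such set. At its points of differentiability, $DW\,\widehat f\leq-2W$ for all $u$.

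Let $(\chi_j)_{j\in\mathbb Z}$ be a smooth partition of unity on $\R^+$ with $\chi_j$ supported in $[2^{j-1},2^{j+1}]$, and let $S_j=\{2^{j-1}\leq\rho\leq2^{j+1}\}$. Let $W_j$ be a mollification of $W$ at a small scale $\varepsilon_j$. On $S_j$, and for all $u\in\mathsf U$,
\[
|W_j-W|\leq K_j\varepsilon_j,\qquad DW_j\,\widehat f\leq-2W_j+K_j\varepsilon_j,\qquad|D(\chi_j\circ\rho)\,\widehat f|\leq K_j,
\]
with constants $K_j$ independent of $\varepsilon_j$. The last two bounds use the global Lipschitz assumption. Outside $\Delta$, the function $V_0=\sum_j\chi_j(\rho)W_j$ is smooth, and
\[
DV_0\,\widehat f=\sum_j\chi_j(\rho)\,DW_j\,\widehat f+\sum_j(W_j-W)\,D(\chi_j\circ\rho)\,\widehat f.
\]
Each point lies in at most three of the sets $S_j$, and $W\geq\alpha_1(2^{j-1})$ on $S_j$. For small enough $\varepsilon_j$ we therefore have $W/2\leq V_0\leq2W$ and $DV_0\,\widehat f\leq-2V_0+W/2\leq-V_0$. Set $V_0=0$ on $\Delta$.

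Take a smooth convex function $\varphi$ that vanishes on $(-\infty,1]$ and is positive on $(1,\infty)$. Then $\varphi(r)\leq r\varphi'(r)$ for $r\geq0$. Each $V_k=\varphi(kV_0)$, $k\in\N$, vanishes near $\Delta$, is smooth on $\R^{2n}$, and satisfies $DV_k\,\widehat f\leq-V_k$. Choose $\tau_k>0$ so small that $\sum_k\tau_kV_k$ converges locally uniformly with all derivatives and $\Psi(r)=\sum_k\tau_k\varphi(kr)$ converges locally uniformly. Then $\Psi\in\mathcal K_\infty$, and $V=\Psi(V_0)$ satisfies Definition \ref{def:lyap} with $\kappa=1$.
\end{proof}

\begin{remark}
The function \eqref{eq:W} is continuous for every $\delta$-GAS system, because the bound $\Vert\xi_{x\upsilon}(t)-\xi_{y\upsilon}(t)\Vert\leq\beta(\Vert x-y\Vert,0)$ can replace Gronwall's inequality. This is essentially the argument of \cite{Ang02}. Thus the systems of Theorems \ref{thm:cubic}, \ref{thm:modulus} and \ref{thm:sobolev} do have continuous, exponentially decreasing incremental Lyapunov functions. By \cite{ZM11}, they also have smooth $\delta_\exists$-GAS Lyapunov functions once the input is confined to a compact set. No single smooth function works for all such sets.
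\end{remark}

\end{document}
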